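# The Price of Multiplicative Stability in Adversarial MDP with Delayed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Many analyses of delayed bandit feedback rest on multiplicative stability: no probability grows by more than a constant factor while a cost is in transit. We ask whether a regularized leader in a Markov decision process (MDP) can be stable and optimal at once. For all coordinate-wise regularizers the answer is no. With $S$ states, $K$ episodes, delay $d$ and horizon $H\gtrsim\log^2S$, stability forces regret $\widetilde\Omega(H\min\{K,d\sqrt S\})$. Once linear constraints are allowed, a similar bound holds for every regularizer. We also show that the entropy regularizer is unstable without bound, already at horizon five. Nevertheless, with known transitions and the standard estimator, it attains the optimal regret $\widetilde O(H\sqrt{SAK}+H\sqrt D)$, where $A$ is the number of actions and $D$ is the total delay. No term depends on the maximal delay.

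## 1 Introduction

A learner with delayed feedback acts with one distribution and learns the outcome while holding another. For exponential weights on the simplex the two are within a constant factor, and this fact drives the classical regret bounds [2, 3].

In an MDP the analogous algorithm is O-REPS [4], which regularizes occupancy measures by entropy. Jin, Lancewicki, Luo, Mansour and Rosenberg [1] identified the ratio $q^{k+d}/q^k$ between its iterates as the main obstacle. They left open whether it is bounded, designed a delay-adapted estimator to avoid it, and asked whether that estimator is needed. Later work enforced stability with a log-barrier [5, 6]. This gave the optimal leading term $H\sqrt D$, plus a term in which the maximal delay $d_{\max}$ is multiplied by the size of the MDP. Such terms matter: skipping long delays turns $P\cdot d_{\max}$ into $\sqrt{HPD}$.

These works treat stability as a desirable property that is hard to prove. We ask a different question: *what does stability cost, and can an optimal regularized leader afford it?*

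**Table 1.** Regret under delayed bandit feedback. We omit logarithms and terms independent of $K$ and the delays. Here $S$ counts states per step. Results of this paper are in bold.

| Algorithm | Transitions | Regret | W.h.p. |
|---|---|---|---|
| Delay-adapted O-REPS [1] | known | $H\sqrt{SAK}+(HSA)^{1/4}H\sqrt D$ | yes |
| Entropy and log-barrier [5] | known | $H\sqrt{SAK}+H\sqrt D+\mathrm{poly}(H,S,A,d_{\max})$ | no |
| **O-REPS, standard estimator** | known | $H\sqrt{SAK}+H\sqrt D$ | no |
| **Any stable coordinate-wise FTRL** | known | $\Omega(H\min\{K,d\sqrt S\})$ | |
| Lower bound [7] | known | $\Omega(H\sqrt{SAK}+H\sqrt D)$ | |
| Delayed UOB-FTRL [1] | unknown | $H^2S\sqrt{AK}+H^{3/2}SA\sqrt D$ | no |
| Entropy and log-barrier [6] | unknown | $H^2S\sqrt{AK}+H\sqrt D+\mathrm{poly}(H,S,A)\,d_{\max}$ | no |
| Policy optimization [8] | unknown | $H^3\sqrt{SAK}+H^3\sqrt D$ | yes |
| **UOB-FTRL, split samples** | unknown | $H^2S\sqrt{AK}+H\sqrt D$ | no |

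Section 3 is a warm-up. It builds an MDP that acts as a gear train and shows that the ratio in O-REPS is unbounded. Section 4 shows that repairing this costs a polynomial factor in regret, so an extra term like those in [5, 6] is inherent in stabilizing the regularizer. Section 5 shows that no repair is needed. To our knowledge, it gives the first bounds whose entire dependence on the delays is the optimal $\widetilde O(H\sqrt D)$.

### 1.1 Additional Related Work

**Delays in bandits.** Zimmert and Seldin [9] obtain optimal regret through a monotonicity property of the simplex, which fails in MDPs [1]. We borrow two ideas from earlier work: processing estimates in order of arrival [10, 3], and separating the mean of the missing estimates from their variance [5].

**Regret minimization in MDPs.** Upper occupancy bounds are due to [11], and delay-adapted policy optimization to [12]. Without delay, the optimal regret for unknown transitions is now known to be $\widetilde\Theta(H^{3/2}\sqrt{SAK})$ [13, 14]. Our result for unknown transitions improves only the delay term.

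**Sensitivity of regularized solutions.** The derivative of an entropic projection is a weighted least-squares projection, whose conditioning is a classical subject [15]. Sensitivity of mirror descent to its initialization, a different notion, is studied in [16]. The resampling step in Theorem 4.2 is the usual argument that private algorithms generalize (see [17]).

## 2 Preliminaries

An episodic MDP $\mathcal M$ has $S$ states, $A$ actions, horizon $H$, a fixed initial state and a step-dependent transition function $p$. A *pair* $x=(h,s,a)$ is a state and an action at a given step.

**Learner-environment interaction.** An oblivious adversary fixes costs $c^k(x)\in[0,1]$ and delays $d^k$ for $k\in[K]$. In episode $k$ the learner runs a policy $\pi^k$ and sees its trajectory. The costs along that trajectory arrive at the end of episode $k+d^k$. As in [1], $K$ and $D=\sum_kd^k$ are known.

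**Occupancy measure and regret.** Let $q^{\pi,p'}(x)$ be the probability that $\pi$ visits $x$ under transitions $p'$, and let $q^\pi=q^{\pi,p}$. The vectors $q^\pi$ form a polytope $\Delta(\mathcal M)$. The learner and the comparator are restricted to a compact convex set $\Omega\subseteq\Delta(\mathcal M)$, which equals $\Delta(\mathcal M)$ unless stated otherwise. The regret is
$$R_K=\sum_k\langle q^{\pi^k},c^k\rangle-\min_{q\in\Omega}\sum_k\langle q,c^k\rangle .$$

**Estimator.** With known transitions, write $q^k=q^{\pi^k}$. For $\gamma\ge0$, and with $0/0=0$, the standard estimator and its received sum are
$$\hat c^k(x)=\frac{c^k(x)\,\mathbb I\{\text{episode }k\text{ visits }x\}}{q^k(x)+\gamma},\qquad \hat L_k=\sum_{j:\,j+d^j<k}\hat c^j. \tag{1}$$

**Stability.** A *leader rule* plays $q^k=F_k(\hat L_k)$ for fixed maps $F_k$ into $\Omega$. Follow-the-regularized-leader (FTRL) with any fixed schedule of regularizers is an example. The rule is *$(C,d)$-stable* if, coordinate-wise,
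$$F_{k+d}(L+\ell)\le C\,F_k(L)\qquad\text{for all }k,\quad L\ge0,\quad 0\le\ell\le d .$$
Thus $d$ further cost functions cannot multiply a probability by more than $C$. Exponential weights on the simplex, with rate $\eta$, is $(e^{\eta d},d)$-stable.

**Additional notations.** We write $\mathrm{hel}^2(q,q')=\sum_x(\sqrt{q(x)}-\sqrt{q'(x)})^2$. Logarithms are natural unless a base is shown.

## 3 Instability of Delayed O-REPS

> **Algorithm 1: Delayed O-REPS with the standard estimator**
>
> For $k=1,\dots,K$:
> 1. Compute $q^k=\arg\min_{q\in\Omega}\ \eta\langle q,\hat L_k\rangle+\sum_xq(x)\log q(x)$.
> 2. Play $\pi_h^k(a\mid s)\propto q^k(h,s,a)$.
> 3. Form the estimates (1) for the costs that arrive.

On $\Delta(\mathcal M)$ this agrees with the mirror descent form of O-REPS. Suppose $\eta\hat L$ increases by at most $t$ in each coordinate, and the minimizer moves from $q$ to $q'$. We show in Appendix C.4 that
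$$q'(x)\le2q(x)+Ht^2/2. \tag{2}$$
So a probability can more than quadruple only if it ends below $Ht^2$. The next theorem shows that, almost up to this level, it can grow by a huge factor.

**Theorem 3.1.** *Let $H\ge5$, $\kappa=(2H-4)^{-1/2}$ and $r_H=2+2\log_2\frac{1+\kappa}{1-2\kappa}$. Fix a delay $d\ge1$, $K\ge4d$, $\gamma\in[0,\frac14]$, $\Lambda\ge1$, and $\eta$ with $t=\eta d/8\in(0,1]$. There are an MDP with two actions and $2\lceil\log_2\frac{\Lambda}{2\kappa t}\rceil+1$ states, a cost sequence, an episode $k$ and a pair $x$ such that, with probability at least $1/128$, Algorithm 1 has*
$$\frac{q^{k+d}(x)}{q^k(x)}\ge\frac{e^\Lambda}2\qquad\text{and}\qquad q^{k+d}(x)\ge\frac{e^{-2\kappa\Lambda}}8\Big(\frac{\kappa t}{\Lambda}\Big)^{r_H}.$$

The ratio can therefore be doubly exponential in $S$. Since $r_H\to2$, the exponent in (2) cannot be improved.

Adding $\gamma$ to the denominator does not help. Take $d=\sqrt K$, the usual tuning $\eta=\gamma=K^{-3/4}$, and $\Lambda=\log K$. For every $\varepsilon>0$, a large constant $H$ gives $q^{k+d}(x)/(q^k(x)+\gamma)=\Omega(K^{1/4-\varepsilon})$ with $O(\log K)$ states.

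*Proof sketch.* The learner lands in one of the states $s_0,\dots,s_N$, whose probabilities decrease quickly. Neighboring states feed a common pair of absorbing states with opposite signs. Entropy favors balancing that pair, so a tilt of the policy at $s_{i-1}$ is offset by a larger tilt at the rarer state $s_i$. We choose the probabilities so that the log-odds double exactly at each stage. See Appendix A. ∎

## 4 The Price of Stability

Call a regularizer *coordinate-wise* if it has the form $\sum_x\psi(q(x))$, summed over reachable pairs. Here $\psi$ is strictly convex and differentiable on $(0,1)$, and is extended to the endpoints by limits. The learning rate is absorbed into $\psi$, which may depend on $H,S,A,K,d$ but not on $p$. This class contains Shannon entropy, Tsallis entropy, the log-barrier and their sums.

**Theorem 4.1.** *Let $C\ge1$, $S\ge32$ and $H\ge2+10^4C^2\log^2S$. Suppose FTRL with a coordinate-wise regularizer is $(C,d)$-stable on every MDP with $S$ states, two actions and horizon $H$. Then on one such MDP, with delay $d$ and any $\gamma\ge0$, some cost sequence gives*
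$$\mathbb E[R_K]\ge\frac{H-1}{8C}\min\Big\{K,\ \frac{d\sqrt S}{400\log S}\Big\}.$$

For constant $C$, $d\ge S$ and $K=d\sqrt S$, this regret is $\widetilde\Omega(HK)$. Theorem 5.1 gives $\widetilde O(HK/S^{1/4})$ for Algorithm 1.

*Proof sketch.* We build the gear train from many states of probability about $1/S$, so that only the behavior of $\psi$ at that scale matters. The train amplifies by about $\sqrt S$. To resist it, $\psi'$ must increase by about $d\sqrt S$ across that scale. Such a regularizer needs about $d\sqrt S$ episodes to abandon a bad action in states of probability $1/S$. See Appendix B.1. ∎

With linear constraints, no choice of regularizer escapes, even for $H=S=1$.

**Theorem 4.2.** *Let $n$ be a sufficiently large power of two, and let $1\le C\le n/(16\log n)$. There is a polytope $\Omega$ of distributions over $4n$ actions with the following property. For every delay $d\ge n^4$ and every $K\ge4d$, each $(C,d)$-stable leader rule with $\gamma=0$ has, on some cost sequence,*
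$$\mathbb E[R_K]\ge\frac{\min\{K,\lfloor d\sqrt{n\log n/C}\rfloor\}}{4096\log n}.$$

On the same polytope Algorithm 1 has regret $O(\sqrt{Kd\log n})$. Take $C=n/\log^9n$ and $K=\lceil d\log^5n\rceil$. Then every leader rule that matches Algorithm 1 must allow ratios nearly linear in $n$.

*Proof sketch.* A Hadamard matrix links a group of cost-free actions to the actions that carry costs. The information on whether one cost-free action is good is spread thinly over all the costs. Hence $d$ episodes can reverse it, and a stable rule must almost ignore it. See Appendix B.2. ∎

## 5 Optimal Delay Cost without Stability

**Theorem 5.1.** *For known transitions, any compact convex $\Omega\subseteq\Delta(\mathcal M)$, any delays, and all $\eta>0$ and $\gamma\ge0$, Algorithm 1 ensures*
$$\mathbb E[R_K]\le\frac{H\log(SA)}\eta+\eta H(3SAK+13D)+\gamma HSAK .$$
*With $\gamma=0$ and the best $\eta$, this is $2H\sqrt{(3SAK+13D)\log(SA)}$.*

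So in expectation the original algorithm is optimal up to a logarithm. It needs no new estimator, barrier or skipping.

*Proof sketch.* The ratio enters the analysis only in the truncated form $\sum_xq'(x)\min\{1,\eta/q(x)\}$. This sum is at most $2\eta HSA+2\,\mathrm{hel}^2(q,q')$, however large individual ratios are.

Consider a fixed delay $d$. A crude argument bounds the expected squared Hellinger movement over $d$ episodes by $\eta Hd$. This controls the variance of the missing estimates. In turn, the variance bound improves the movement bound to $O(\eta^2Hd(d+SA))$, so the drift per episode is $O(\eta H(d+SA))$. For general delays, we weight each episode by the number of waiting intervals that meet its own. See Appendix C. ∎

For unknown transitions we add one coin flip per episode to Delayed UOB-FTRL [1]. The coin keeps a pending estimate independent of the confidence sets.

> **Algorithm 2: Delayed UOB-FTRL with split samples**
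>
> Let $\mathcal P^1$ contain all transition functions. For $k=1,\dots,K$:
> 1. Let $\Omega_k=\{q^{\pi,p'}:p'\in\mathcal P^k\}$, represented by probabilities of tuples $(h,s,a,s')$. Compute $q^k$ as in Algorithm 1, with entropy over these tuples, and play its policy $\pi^k$.
> 2. Let $u^k(x)=\max_{p'\in\mathcal P^k}q^{\pi^k,p'}(x)$, and flip a fair coin $b_k\in\{0,1\}$.
> 3. If $b_k=0$, add the trajectory to the visit counts. Intersect $\mathcal P^k$ with the resulting Bernstein confidence set of [1] to get $\mathcal P^{k+1}$. If $b_k=1$ or the intersection is empty, keep $\mathcal P^{k+1}=\mathcal P^k$.
> 4. When the costs of episode $j$ arrive, set $\hat c^j(x)=b_jc^j(x)\,\mathbb I\{j\text{ visits }x\}/u^j(x)$.

**Theorem 5.2.** *With $\eta=\frac18(SAK+D)^{-1/2}$ and confidence parameter $\delta=1/(HSK)$, Algorithm 2 ensures*
$$\mathbb E[R_K]=\widetilde O\big(H^2S\sqrt{AK}+H\sqrt D+H^3S^3A\big).$$

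## 6 Conclusions and Future Work

Multiplicative stability is free on the simplex. Beyond it, entropy loses stability but keeps optimal regret, and restoring stability can cost a polynomial factor.

Three questions remain. First, our lower bounds do not cover general regularizers on unconstrained MDPs, so one that couples coordinates or is tailored to $p$ might be stable and optimal there. Second, our regret bounds hold in expectation only. Third, we have not combined the delay term of Theorem 5.2 with the optimal dependence on $S$ and $H$ from [13, 14].

# Appendix

## A Instability of Delayed O-REPS

We prove Theorem 3.1.

**The MDP.** Put
$$B=H-2=\frac1{2\kappa^2},\qquad \alpha=\frac{1-2\kappa}3,\qquad\beta=1-\alpha=2(\kappa+\alpha),\qquad\rho=\frac\alpha\beta<\frac12,$$
and let $N=\lceil\log_2\frac\Lambda{2\kappa t}\rceil\ge1$. The actions are $+$ and $-$.

- At step 1, both actions lead to $s_i$ with probability $\mu_i$, for $0\le i\le N$.
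- At step 2, action $\pm$ in $s_i$ leads to $z_{i+1}^\pm$ with probability $\alpha$ and to $z_i^\mp$ with probability $\beta$. The symbols $z_0^\pm$ and $z_{N+1}^\pm$ all denote one sink.
- From step 3 on, all states are absorbing.

Each step uses at most $2N+1$ states.

**The objective.** Costs are placed only at $s_0$. Write $\Delta=\eta\hat L(2,s_0,-)-\eta\hat L(2,s_0,+)$. At every step other than 2 the minimizer acts uniformly. If it plays $\pm$ at $s_i$ with probability $(1\pm v_i)/2$, then $z_i^\pm$ has probability $m_i(1\pm e_i)/2$, where
$$m_i=\alpha\mu_{i-1}+\beta\mu_i,\qquad e_i=\frac{\alpha\mu_{i-1}v_{i-1}-\beta\mu_iv_i}{m_i}\qquad(1\le i\le N).$$
Let $f(v)=\frac12\sum_\pm(1\pm v)\log(1\pm v)$, so that $f'=\operatorname{artanh}$. Up to a constant, the objective is
$$\Psi_\Delta(v)=\sum_{i=0}^N\mu_if(v_i)+B\sum_{i=1}^Nm_if(e_i)-\tfrac12\Delta\mu_0v_0 .$$
It is strictly convex. With $e_0=e_{N+1}=0$, its stationarity equations are
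$$f'(v_i)-B\beta f'(e_i)+B\alpha f'(e_{i+1})=\tfrac12\Delta\,\mathbb I\{i=0\}. \tag{3}$$

The minimizer is nondecreasing in $\Delta$. To see this, note that $\Psi_0$ is submodular, since each coupling term is a convex function of a weighted difference. So if $v,v'$ are the minimizers for $\Delta\le\Delta'$, then
$$\Psi_\Delta(v\wedge v')+\Psi_{\Delta'}(v\vee v')\le\Psi_\Delta(v)+\Psi_{\Delta'}(v').$$
Uniqueness gives $v\wedge v'=v$. At $\Delta=0$ the minimizer is $v=0$.

**Choice of the probabilities.** Let $\theta_i=2^{i-N}\Lambda/2$. Set $\varphi_{N+1}=0$ and $\varphi_i=(\theta_i/B+\alpha\varphi_{i+1})/\beta$ for $i=N,\dots,1$. Since $\beta=2(\kappa+\alpha)$, backward induction gives $0<\varphi_i\le\kappa\theta_i<\theta_{i-1}$. Define the distribution $\mu$ by
$$\frac{\mu_i}{\mu_{i-1}}=\rho\,\frac{\tanh\theta_{i-1}-\tanh\varphi_i}{\tanh\theta_i+\tanh\varphi_i}\in(0,\tfrac12).$$
In particular $\mu_0\ge1/2$.

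With this choice, $v_i=\tanh\theta_i$ gives $e_i=\tanh\varphi_i$. Hence it solves (3) for
$$\Delta=2(\theta_0+B\alpha\varphi_1)\le2\theta_0(1+\alpha/\kappa)=\beta\theta_0/\kappa\le t .$$
Let $x=(2,s_N,-)$. By monotonicity,
$$q(x)\le\mu_Ne^{-\Lambda}\ \text{ if }\Delta\ge t,\qquad q(x)\ge\mu_N/2\ \text{ if }\Delta\le0. \tag{4}$$

**Lower bound on $\mu_N$.** For $0<a\le b$, concavity of $1-e^{-2y}$ gives $\sinh a/\sinh b\ge e^{a-b}a/b$. Replacing $\varphi_i$ by $\kappa\theta_i$, we get
$$\frac{\mu_i}{\mu_{i-1}}\ge\rho\,\frac{\sinh((\frac12-\kappa)\theta_i)}{\sinh((1+\kappa)\theta_i)}\cdot\frac{\cosh\theta_i}{\cosh\theta_{i-1}}\ge\rho^2e^{-(\frac12+2\kappa)\theta_i}\frac{\cosh\theta_i}{\cosh\theta_{i-1}}.$$
Multiply over $i$, using $\sum_{i\ge1}\theta_i=2(\theta_N-\theta_0)$ and $\cosh\theta_N/\cosh\theta_0\ge\frac12e^{\theta_N-\theta_0}$. Since $\rho^2=2^{-r_H}$ and $2^{-N}\ge\kappa t/\Lambda$,
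$$\mu_N\ge\tfrac14\rho^{2N}e^{-2\kappa\Lambda}\ge\tfrac14(\kappa t/\Lambda)^{r_H}e^{-2\kappa\Lambda}. \tag{5}$$

**The run.** Let $m=\lceil d/2\rceil$. The pair $(2,s_0,-)$ costs $1$ in episodes $1,\dots,m$, and $(2,s_0,+)$ costs $1$ in episodes $m+1,\dots,2m$. All other costs are zero.

Since $2m\le d+1$, these episodes all use the uniform policy. The numbers $X,X'$ of costly visits in the two groups are independent $\mathrm{Bin}(m,\nu)$ variables, where $\nu=\mu_0/2\ge1/4$. As $X\le m$, we have $\Pr[X\ge m\nu/2]\ge\nu/2\ge1/8$. By symmetry, $X'\ge X\ge m\nu/2$ with probability at least $1/128$.

On this event, episode $k=d+m+1$ has $\Delta=\eta X/(\nu+\gamma)\ge\eta m/4\ge t$, and episode $k+d\le4d$ has $\Delta\le0$. Now apply (4) and (5). ∎

## B The Price of Stability

### B.1 Proof of Theorem 4.1

Let $N$ be the largest integer with $8\cdot4^N\le S$. Then $2^N>\sqrt{S/32}$ and $N+1\le\log S$. Put
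$$m=\frac{4^{-N}}{32},\qquad I=\Big[\frac mC,\ 4m-\frac mC\Big],\qquad\lambda=\psi'\Big(4m-\frac mC\Big)-\psi'\Big(\frac mC\Big)>0 .$$
We show that the regret grows with $\lambda$, and then that stability makes $\lambda$ large.

**Regret in terms of $\lambda$.** At each step $h\ge2$, let the state be uniform on $1/(4m)\le S$ states, regardless of the past. At these steps action $-$ always costs $1$. All other costs are zero.

FTRL decouples over states. The occupancy $y$ of action $-$ minimizes $\hat Ly+\psi(y)+\psi(4m-y)$, so $y\ge m/C$ whenever $\hat L\le\lambda$. If $k-1\le\lambda/2$, Markov's inequality gives $\hat L_k\le\lambda$ with probability at least $1/2$. Summing over states, steps and episodes,
$$\mathbb E[R_K]\ge\frac{H-1}{8C}\min\{K,\lambda/2\}. \tag{6}$$

**A soft point and a stiff point.** The measure $d\psi'$ restricted to $I$ has mass $\lambda$. By the Hardy–Littlewood inequality, its centered maximal function exceeds $4\lambda/m$ on a set of length at most $3m/4$. So some $u\in[m,2m]$ satisfies
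$$|\psi'(u(1+v))-\psi'(u(1-v))|\le16\lambda|v|\qquad\text{for }|v|\le1-1/C. \tag{7}$$

Next, let $u'$ minimize $\psi'(y)-\lambda y/(8m)$ over $[m/C,8m]$. For $y\ge4m$ this function is at least $\psi'(m/C)$, which exceeds its value at $m/C$. Hence $u'<4m$. Comparing $u'$ with $u'(1+|e|)$ gives
$$|\psi'(u'(1+e))-\psi'(u'(1-e))|\ge\frac{\lambda|e|}{8C}\qquad\text{for }|e|<1. \tag{8}$$

**The gear train.** Let $\alpha=u'/(12u)\in[\frac1{24C},\frac13]$ and $B=H-2$.

- At step 2 there are groups $0,\dots,N$. Group $i$ has $4^{N-i+1}$ states, each reached with probability $2u$ whatever the first action. Their total probability is at most $2/3$.
- From step 3 on there are sets $Z_i^\pm$ of $4^{N-i}$ absorbing states each, for $1\le i\le N$.
- Action $\pm$ in group $i$ leads to a uniform state of $Z_{i+1}^\pm$ with probability $\alpha$ if $i<N$, and to a uniform state of $Z_i^\mp$ with probability $2\alpha$ if $i>0$.

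All remaining probability goes to a sink. Each step uses at most $S$ states.

Let $L$ equal $d$ on action $-$ throughout group $0$, and zero elsewhere. By uniqueness and symmetry, the minimizer at $L$ acts uniformly outside the groups, and gives occupancy $u(1\pm v_i)$ to action $\pm$ in each state of group $i$. Each pair in $Z_i^\pm$ then has occupancy $u'(1\pm e_i)$, where $e_i=(2v_{i-1}-v_i)/3$.

Adding $d$ on action $+$ in group $0$ returns the minimizer to the uniform policy. Stability therefore implies $|v_i|\le1-1/C$ for all $i$.

Define
$$a_i=\psi'(u(1+v_i))-\psi'(u(1-v_i)),\qquad g_i=2B\alpha\big[\psi'(u'(1+e_i))-\psi'(u'(1-e_i))\big],$$
the latter for $1\le i\le N$. Set $g_0=d$ and $g_{N+1}=0$. Stationarity in $v_i$ reads $g_i=a_i+g_{i+1}/2$ for $0\le i\le N$.

Put $V_i=2^{N-i}|v_i|$ and $Y_i=2^{N-i}|g_i|/\lambda$. From (7), (8) and $2v_{i-1}=v_i+3e_i$,
$$Y_i\le Y_{i+1}+16V_i,\qquad V_{i-1}\le V_i+\frac{288C^2}BY_i .$$
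We have $V_N\le1$ and $B\ge288\cdot32\,C^2(N+1)^2$. Backward induction gives $V_i\le2$ and $Y_i\le32(N+1)$ for all $i$. At $i=0$ this yields
$$\lambda\ge\frac{2^Nd}{32(N+1)}\ge\frac{d\sqrt S}{200\log S}.$$
Substituting in (6) finishes the proof. ∎

### B.2 Proof of Theorem 4.2

**The polytope.** Let $U\in\{\pm1\}^{n\times n}$ satisfy $U^\top U=nI$. Put $m=n/C\ge16\log n$ and $G=4\sqrt{m\log n}\le m$. A point of $\Omega$ consists of four nonnegative vectors $y^+,y^-,z^+,z^-\in\mathbb R^n$ with
$$\sum_i(y_i^++y_i^-)=\frac12,\qquad z^\pm=\frac{\mathbf 1\pm w}{4n},\qquad w=\frac m{2G}U(y^+-y^-),\qquad\|w\|_\infty\le\frac12 .$$

**The costs.** Draw independent $\xi_i\in\{0,\pm1\}$ with $\Pr[\xi_i=1]=\Pr[\xi_i=-1]=1/(2C)$. Let $c_\xi$ vanish on the $y$-actions. On the action $z_j^\pm$ let it equal $\frac12\mp\mathrm{clip}((U\xi)_j)/(4G)$, where clipping is to $[-G,G]$.

Use $c_\xi$ in the first $T=\min\{K,\lfloor dG/4\rfloor\}\ge4d$ episodes, and zero costs afterwards. Then every episode contributes nonnegative regret.

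**The good event.** Let $E$ be the event that
$$\|U\xi\|_\infty\le G,\qquad\|\xi\|_1\ge m/2,\qquad\Big\|\sum_{j\le r}\hat c^j-rc_\xi\Big\|_\infty\le d/8\quad\text{for all }r\le T .$$
By the Bernstein and Chernoff bounds, the first two conditions fail with probability at most $2n^{-3}$ and $n^{-2}$. The estimates lie in $[0,8n]$, because $z_j^\pm\ge1/(8n)$. Since $T\le dn/4$ and $d\ge n^4$, Azuma's maximal inequality bounds the failure probability of the third condition by $4ne^{-n/512}$. Thus $\Pr[E]\ge3/4$ for large $n$.

On $E$, every $q\in\Omega$ satisfies
$$\langle q,c_\xi\rangle=\frac14-\frac{\langle y^+-y^-,\xi\rangle}{256\log n}.$$
Also on $E$, the choice $y^+-y^-=\xi/(2\|\xi\|_1)$ is feasible and makes the numerator $1/2$.

**A stable rule cannot find $\xi$.** Fix $2d<k\le T$. The learner has received $r=k-d-1\ge d$ estimates. Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ independently redrawn, and write
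$$\hat L_k-(r-d)c_{\xi^{(i)}}=d\,c_\xi+(r-d)(c_\xi-c_{\xi^{(i)}})+(\hat L_k-rc_\xi).$$
This vector is zero on the $y$-actions. On the $z$-actions, the first term lies in $[d/4,3d/4]$, the second has size at most $T/(2G)\le d/8$, and on $E$ the third has size at most $d/8$. So on $E$ the vector lies in $[0,d]$, and stability gives
$$q^k\le C\,F_{k-d}\big((r-d)c_{\xi^{(i)}}\big).$$

Let $\bar y(\xi)$ be the $y$-part of $F_{k-d}((r-d)c_\xi)$. The vector $\xi^{(i)}$ is independent of $\xi_i$ and has the law of $\xi$. Therefore the $y$-part of $q^k$ satisfies
$$\mathbb E\big[\mathbb I_E\langle y^+-y^-,\xi\rangle\big]\le C\sum_{i,\pm}\mathbb E[\bar y_i^\pm(\xi)]\Pr[\xi_i=\pm1]=\frac14 .$$
Averaged over $\xi$, the regret is at least $(T-2d)(\frac38-\frac14)/(256\log n)\ge T/(4096\log n)$. Some $\xi$ attains this bound. ∎

## C Optimal Delay Cost without Stability

We treat both algorithms together. Let $\Omega_1\supseteq\dots\supseteq\Omega_K$ be random compact convex sets that all contain a fixed $q^\star$. Their elements consist of $H$ probability vectors, over $(s,a)$ or over $(s,a,s')$, and $q(x)$ denotes the marginal on a pair. Let $\phi$ be the negative entropy. It takes values in $[-R,0]$, with $R=H\log(SA)$ or $R=H\log(S^2A)$ respectively. Let $q^k$ minimize $\eta\langle q,\hat L_k\rangle+\phi(q)$ over $\Omega_k$.

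Put $\tau_j=\min\{j+d^j,K\}$. Write $l\prec j$ if $(\tau_l,l)$ precedes $(\tau_j,j)$ lexicographically. Assume there are $\sigma$-fields $\mathcal G_j$ such that:

- **(A1)** $\Omega_k$ for $k\le\tau_j$, and $\hat c^l$ for $l\prec j$, are $\mathcal G_j$-measurable. Hence so is $q^k$ for $k\le\tau_j$.
- **(A2)** For every $x$, we have $\hat c^j(x)\ge0$, $\ q^j(x)\hat c^j(x)\le1$ and $\mathbb E[\hat c^j(x)\mid\mathcal G_j]\le1$.

**Theorem C.1.** *If the sets $\Omega_k$ are all equal, or if $8\eta\sqrt D\le1$, then*
$$\mathbb E\sum_j\langle q^j-q^\star,\hat c^j\rangle\le\frac R\eta+3\eta HSAK+13\eta HD .$$

### C.1 Proof of the Main Theorems

Let $\Phi(L,\Omega)=\min_{q\in\Omega}\{\langle q,L\rangle+\phi(q)\}$. View the run as a sequence of configurations $(L,\Omega)$ starting from $(0,\Omega_1)$. At the end of episode $k$, add the vectors $\eta\hat c^j$ with $\tau_j=k$ one at a time, in the order $\prec$. Then, if $k<K$, replace $\Omega_k$ by $\Omega_{k+1}$. Let $\Gamma_k\ge0$ be the expected increase of $\Phi$ at this replacement, and let $\Gamma=\sum_k\Gamma_k$.

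Let $\tilde q^j$ be the minimizer just before $\eta\hat c^j$ is added. It is $\mathcal G_j$-measurable. The *window* of $j$ consists of the configurations from the start of episode $j$ up to that moment. Their positions in the sequence are deterministic. Define
$$W_j=\{l\prec j:\tau_l\ge j\},\qquad N_j=|W_j|,\qquad G_j=\sum_{j\le k<\tau_j}\Gamma_k,\qquad M_j=\max\mathbb E\,\mathrm{hel}^2(q^j,q').$$
The maximum is over positions in the window, and $q'$ is the minimizer at that position. The set $W_j$ indexes the estimates added during the window.

*Proof of Theorem C.1.* Decompose the left side as
$$\underbrace{\mathbb E\sum_j\langle\tilde q^j-q^\star,\hat c^j\rangle}_{\mathrm{Reg}}+\underbrace{\mathbb E\sum_j\langle q^j-\tilde q^j,\hat c^j\rangle}_{\mathrm{Drift}} .$$
Let $\sigma=\sqrt{2D}$. By Lemmas C.2 and C.4, the sum is at most the claimed bound plus $(4\eta\sigma-\frac34)\Gamma/\eta$. Under either hypothesis this extra term is nonpositive. ∎

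*Proof of Theorem 5.1.* Generate each trajectory from its policy and an independent random seed. Let $\mathcal G_j$ be generated by the seeds of the episodes $l\prec j$. Then (A1) holds by induction on $k$. Moreover,
$$\bar c^j:=\mathbb E[\hat c^j\mid\mathcal G_j]=\frac{c^jq^j}{q^j+\gamma}\le c^j,$$
so (A2) holds. Finally, $\langle q^j,c^j-\bar c^j\rangle\le\gamma HSA$. Apply Theorem C.1 with $q^\star$ the best comparator. ∎

*Proof of Theorem 5.2.* We use Lemmas 2 and 4 of [11], in the form used in Appendix A of [1]. Suppose at most $K$ policies $\pi^k$ are chosen adaptively, and the Bernstein confidence sets are built from their past trajectories. Then, with probability $1-O(\delta)$, all these sets contain $p$, and for all choices of $p^{k,h,s}$ in the $k$-th set,
$$\sum_{k,h,s}\big|q^{\pi^k,p^{k,h,s}}(h,s)-q^{\pi^k}(h,s)\big|=\widetilde O(H^2S\sqrt{AK}+H^3S^3A). \tag{9}$$
Here $q(h,s)=\sum_aq(h,s,a)$. We apply this to the episodes with $b_k=0$, conditionally on the coins.

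For the analysis, freeze the confidence set whenever an update would exclude $p$. This changes the expected regret by $O(\delta HK)$. Now $q^\star\in\Omega_k$ and $u^k\ge\max\{q^k,q^{\pi^k}\}$ always hold.

Give episode $l$ two independent seeds $\omega_l^0,\omega_l^1$, and use $\omega_l^{b_l}$. Let $\mathcal G_j$ be generated by all coins, all seeds $\omega_l^0$, and the seeds $\omega_l^1$ with $l\prec j$. Induction on $k$ gives (A1). Also
$$\bar c^j:=\mathbb E[\hat c^j\mid\mathcal G_j]=b_jc^jq^{\pi^j}/u^j\le b_jc^j,$$
so (A2) holds.

The coin $b_j$ is independent of $(\pi^j,q^j,u^j)$, and $b_j\langle q^{\pi^j},c^j\rangle=\langle u^j,\bar c^j\rangle$. Hence
$$\mathbb E[R_K]=2\,\mathbb E\sum_jb_j\langle q^{\pi^j}-q^\star,c^j\rangle\le2\,\mathbb E\sum_j\langle q^j-q^\star,\hat c^j\rangle+4\,\mathbb E\sum_{j:\,b_j=0}\sum_x\big(u^j(x)-q^j(x)\big).$$
Theorem C.1 bounds the first term. For the second, compare each of $u^j$ and $q^j$ with $q^{\pi^j}$ using (9). The failure event contributes $O(\delta HSK)$. ∎

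### C.2 Bound on the Regret in Order of Arrival

**Lemma C.2.** $\mathrm{Reg}\le R/\eta+2\eta HSAK+2\eta HD+(2\eta\sigma-1)\Gamma/\eta$.

*Proof.* Let $\ell=\eta\hat c^j$, and let $q'$ be the minimizer after $\ell$ is added. By Lemma C.5(i), $\Phi$ increases by at least
$$\langle q',\ell\rangle+\mathrm{hel}^2(\tilde q^j,q')\ge\langle\tilde q^j,\ell\rangle-\sum_x\tilde q^j(x)\min\{\ell(x),\ell(x)^2\}.$$
Here we used, in each coordinate, either Lemma C.5(iv) with $\theta=1$ or $q'\ge0$.

By (A2), $\mathbb E[\min\{\ell(x),\ell(x)^2\}\mid\mathcal G_j]\le\eta\min\{1,\eta/q^j(x)\}$. So by Lemma C.5(iii), the last sum has expectation at most $2\eta(\eta HSA+M_j)$.

Over the whole run, $\Phi$ increases by at most $R+\eta\sum_j\langle q^\star,\hat c^j\rangle$. Therefore
$$\mathrm{Reg}\le\frac{R-\Gamma}\eta+2\eta HSAK+2\sum_jM_j .$$
Apply (10) below. ∎

### C.3 Bound on the Drift

**Lemma C.3.** *We have*
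$$\sum_jM_j\le\sigma\Gamma+\eta HD, \tag{10}$$
*and, for each $j$,*
$$M_j\le4G_j+12\eta^2HN_j^2+16\eta^2HSA\,N_j+16\eta\sum_{l\in W_j}(M_j+M_l). \tag{11}$$

*Proof.* Fix a position in the window of $j$. Let $q'$ be its minimizer, and let $W\subseteq W_j$ index the estimates added since the window began. Adding $\eta\hat c^l$ raises $\Phi$ by at most $\eta\langle\tilde q^l,\hat c^l\rangle$. Since $q'\in\Omega_j$, Lemma C.5(i) at the start of episode $j$ gives
$$\mathbb E\,\mathrm{hel}^2(q^j,q')\le G_j+\eta\sum_{l\in W}\mathbb E\langle\tilde q^l-q',\hat c^l\rangle. \tag{12}$$
Dropping $q'$ on the right and using (A2) gives $M_j\le G_j+\eta HN_j$. With Lemma C.6, this proves (10).

For (11), write $\tilde q^l-q'=(\tilde q^l-q^j)+(q^j-q')$. For $l\in W_j$, both $q^j$ and $\tilde q^l$ are $\mathcal G_l$-measurable, and $\tilde q^l$ occurs in the window of $j$. By Lemma C.5(ii), the first part contributes at most
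$$\eta N_j\sqrt{HM_j}\le M_j/4+\eta^2HN_j^2 .$$

For the second part, split $\eta\sum_{l\in W}\hat c^l(x)=\ell'(x)+\ell''(x)$, where $\ell'(x)$ collects the terms with $q^l(x)\ge\eta$. Lemma C.5(iv) with $\theta=1/2$ gives
$$\langle q^j-q',\ell'+\ell''\rangle\le\tfrac12\mathrm{hel}^2(q^j,q')+\sum_xq^j(x)\big(2\ell'(x)^2+\ell''(x)\big).$$
For $l\prec l'$ in $W_j$, conditioning on $\mathcal G_{l'}$ and then on $\mathcal G_l$ shows that $\mathbb E[q^j(x)\hat c^l(x)\hat c^{l'}(x)]\le\mathbb E[q^j(x)]$. The diagonal terms and $\ell''$ are bounded by (A2). So the last sum has expectation at most
$$2\eta^2HN_j^2+2\eta\sum_{l\in W_j}\mathbb E\sum_xq^j(x)\min\Big\{1,\frac\eta{q^l(x)}\Big\}\le2\eta^2HN_j^2+4\eta\sum_{l\in W_j}\big(\eta HSA+\mathbb E\,\mathrm{hel}^2(q^j,q^l)\big),$$
by Lemma C.5(iii).

If $l<j$, then $j\le\tau_l$, so $q^j$ occurs in the window of $l$. If $l>j$, then $l\le\tau_l\le\tau_j$, so $q^l$ occurs in the window of $j$. In both cases $\mathbb E\,\mathrm{hel}^2(q^j,q^l)\le M_j+M_l$. Substitute these bounds in (12) at the position attaining $M_j$, and rearrange. ∎

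**Lemma C.4.** $\mathrm{Drift}\le\eta HSAK+11\eta HD+(\frac14+2\eta\sigma)\Gamma/\eta$.

*Proof.* Let $w_j$ be the number of $l\ne j$ for which $[l,\tau_l]$ meets $[j,\tau_j]$. If $w_j=0$, the window of $j$ has a single configuration and $M_j=0$, so we omit such $j$. Divide (11) by $w_j$ and sum. By Lemma C.6 and (10),
$$\begin{aligned}\sum_j\frac{M_j}{w_j}&\le4\Gamma+12\eta^2HD+16\eta^2HSAK+32\eta\sum_jM_j\\&\le(4+32\eta\sigma)\Gamma+44\eta^2HD+16\eta^2HSAK .\end{aligned}$$
Conditioning on $\mathcal G_j$ and using Lemma C.5(ii),
$$\mathrm{Drift}\le\sum_j\sqrt{HM_j}\le\sum_j\Big(\frac{M_j}{16\eta w_j}+4\eta Hw_j\Big).$$
The claim follows from $\sum_jw_j\le2D$. ∎

### C.4 Auxiliary Lemmas

**Lemma C.5.** *Let $q$ and $q'$ each consist of $H$ probability vectors.*

*(i) If $q$ attains $\Phi(L,\Omega)$ and $q'\in\Omega$, then $\langle q',L\rangle+\phi(q')\ge\Phi(L,\Omega)+\mathrm{hel}^2(q,q')$.*

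*(ii) $\sum_x(q(x)-q'(x))_+\le\sqrt H\,\mathrm{hel}(q,q')$.*

*(iii) $\sum_xq'(x)\min\{1,\eta/q(x)\}\le2\eta HSA+2\,\mathrm{hel}^2(q,q')$.*

*(iv) For scalars $a,b,\ell\ge0$ and $\theta>0$, we have $\ell(a-b)\le\theta(\sqrt a-\sqrt b)^2+a\ell^2/\theta$.*

*Proof.* (i) Entropy has infinite slope at zero, so the support of $q$ contains that of $q'$. First-order optimality gives the inequality with $\mathrm{KL}(q'\|q)$ in place of $\mathrm{hel}^2$. This divergence dominates the squared Hellinger distance of the marginals.

(ii) The left side equals $\frac12\sum_x|q(x)-q'(x)|$. Apply Cauchy–Schwarz.

(iii) Use $b\le2a+2(\sqrt a-\sqrt b)^2$ with $a=q(x)$ and $b=q'(x)$.

(iv) Use $a-b\le2\sqrt a\,|\sqrt a-\sqrt b|$ and the AM–GM inequality. ∎

To obtain (2), apply (i) at both minimizers and add. With (ii), this gives $2\,\mathrm{hel}^2\le t\sqrt H\,\mathrm{hel}$, so $\mathrm{hel}^2\le Ht^2/4$. Then use the scalar inequality in the proof of (iii).

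**Lemma C.6.** *We have $N_j\le w_j$, $\ \sum_jN_j\le D$ and $\sum_jw_j\le2D$. Moreover,*
$$\sum_{j:\,l\in W_j}\frac1{w_j}\le1\ \text{ for each }l,\qquad\sum_{j:\,w_j>0}\frac{G_j}{w_j}\le\Gamma,\qquad\sum_jG_j\le\sigma\Gamma .$$

*Proof.* Consider the intersection graph of the intervals $[j,\tau_j]$. Its degrees are $w_j$, and it has $\sum_j(\tau_j-j)\le D$ edges. Each relation $l\in W_j$ corresponds to a distinct edge. This proves the first three claims.

The intervals of $l$ and of all $j$ with $l\in W_j$ contain $\tau_l$. So each such $j$ has degree at least the number of these $j$, which proves the fourth claim.

Finally, let $J_k=\{j:j\le k<\tau_j\}$. The intervals of $J_k$ and of episode $k+1$ all contain $k+1$, so $\sum_{j\in J_k}1/w_j\le1$. The members of $J_k$, listed from latest to earliest, have delays at least $1,2,\dots,|J_k|$, so $|J_k|\le\sqrt{2D}$. Multiply each of these two bounds by $\Gamma_k$ and sum over $k$. ∎
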